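# What can be learned consistently about a causal graph, with and without additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric structure learning algorithms such as kernel PC are proved correct given an oracle for conditional independence. We determine exactly which questions about a DAG can be answered from i.i.d. data in the large sample limit, and with what probability. We assume only the Markov condition, faithfulness and no hidden variables. A success probability can be guaranteed if and only if it can be reached by guessing on every chain of nested DAG models with the same marginal independences. The impossibility holds even for continuous, strictly positive densities on the unit cube. Consequently, (i) the consistently learnable features of a DAG are exactly the functions of its marginal independences, (ii) the best guaranteed limiting probability of finding the Markov equivalence class on $d$ variables is $1/(1+\binom{d-1}{2})$, and (iii) an ordering compatible with that class can be learned only when $d\le3$.

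We extend the characterization to a weakly additive setting. A known set of variables has bounded mechanisms and additive Gaussian noise, the others have conditional densities bounded above and below, and faithfulness holds after the additive variables are randomized. There, for $d\ge3$, the equivalence class is consistently learnable if and only if at most one variable is nonadditive.

## 1 Introduction

The standard justification for causal structure learning is pointwise consistency: for each distribution faithful to a DAG, the probability of returning the correct equivalence class tends to one. This guarantee is available for linear Gaussian and finite discrete data [2], although uniform consistency is not [3].

Tillman, Gretton and Spirtes [1] sought to extend structure learning to arbitrary distributions. Their kPC algorithm combines kernel conditional independence tests with the additive noise model [4], which their weakly additive framework allows to fail at some variables. They prove correctness given perfect conditional independence information. This leaves two questions: (i) how much of the structure can any algorithm recover when the oracle is replaced by data, and (ii) how much does additive noise help?

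We answer the first question completely when there are no hidden variables. We answer the second for Gaussian noise and bounded mechanisms at a known set of variables, under the overlap and faithfulness conditions of definition 3.1. No smoothness is assumed in either case.

Without additive noise, data reveal the marginal independences and a nested list of models containing the true one. No algorithm can guarantee more than a random choice from such a list. With seven variables, as in the simulations of [1], the best limiting probability of finding the equivalence class that can be guaranteed is $1/16$. Additive noise reveals two further things: the parents of the additive variables, and the marginal independences that would hold if those variables were randomized.

Section 2 fixes notation; section 3 states the characterization and derives its consequences; section 4 gives an optimal algorithm; section 5 proves the matching impossibility result; section 6 discusses related research; section 7 concludes.

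## 2 Background

Let $G$ be a DAG on $V=\{1,\dots,d\}$, with parent sets $\mathrm{Pa}_G(v)$. Every vertex is its own ancestor. Let $I(G)$ be the set of statements $u\perp v\mid S$ given by d-separation. A distribution is *Markov* to $G$ if all d-separations are conditional independences, and *faithful* if it has no others. If $I(H)\subseteq I(G)$, every distribution Markov to $G$ is Markov to $H$. For a density $r$ with margins $r_S$, the statement $X_B\perp X_C\mid X_S$ is the identity

$$r_{B\cup C\cup S}\;r_S=r_{B\cup S}\;r_{C\cup S}.\tag{1}$$

The *marginal graph* $U(G)$ joins two vertices when they have a common ancestor. Under faithfulness, its missing edges are the pairwise marginal independences.

We use three published facts.

- $I(G)=I(H)$ if and only if $G$ and $H$ have the same skeleton and immoralities [5].
- Every DAG has a strictly positive binary distribution that is Markov and faithful to it [6].
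- There is a regression estimator that is $L^2$ consistent for every distribution with a square integrable response [7].

We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density.

## 3 Learnability in weakly additive noise models

Fix a set $A\subseteq V$ of variables known to have additive noise. It may be empty. Let $G^\circ$ be $G$ with all edges into $A$ deleted.

**Definition 3.1.** $\mathcal P_A(G)$ is the set of distributions $P$ on $\mathbb R^A\times[0,1]^{V\setminus A}$ that factorize according to $G$ and satisfy the following.

1. For $v\notin A$, the conditional density of $X_v$ given its parents lies between two positive constants on $[0,1]$.
2. For $a\in A$, $X_a=f_a(X_{\mathrm{Pa}_G(a)})+\epsilon_a$ with independent noise $\epsilon_a\sim N(0,\sigma_a^2)$, $\sigma_a>0$. The function $f_a$ is bounded and measurable, and is not almost everywhere equal to a function of fewer parents.
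3. The distribution $P^\circ$, obtained by replacing the mechanism of each $a\in A$ by an independent uniform draw from $[0,1]$, is faithful to $G^\circ$.

None of the bounds or variances is known to the learner. When $A=\emptyset$, condition 3 is ordinary faithfulness.

**Definition 3.2.** A *problem* consists of a finite set $\Omega$ of answers and a set $C(G)\subseteq\Omega$ of correct answers for each DAG $G$. A *learner* is a sequence of measurable, possibly randomized, maps from $n$ observations to $\Omega$. A target $\pi(G)\in[0,1]$ is *attainable* if some learner satisfies

$$\liminf_{n\to\infty}P^n\big(\text{output}\in C(G)\big)\ge\pi(G)\qquad\text{for all }G\text{ and all }P\in\mathcal P_A(G).$$

The problem is *consistently learnable* if $\pi\equiv1$ is attainable.

Background knowledge about the graph is expressed by setting $\pi(G)=0$ on the excluded DAGs.

**Definition 3.3.** The *signature* of $G$ consists of $U(G^\circ)$ and the sets $\mathrm{Pa}_G(a)$, $a\in A$. We write $G\preceq H$ if $G$ and $H$ have the same signature and $I(H^\circ)\subseteq I(G^\circ)$. A *chain* is a set of pairwise comparable DAGs. We call $G$ and $H$ *equivalent* if $G\preceq H\preceq G$.

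Equivalent DAGs are exactly Markov equivalent DAGs with the same parents at $A$. This follows by comparing skeletons and immoralities. The only extra immoralities in $G^\circ$ have the form $u\to v\leftarrow a$ with $u\in\mathrm{Pa}_G(a)$, and these are forced by the parents of $a$ and acyclicity. Our equivalence is thus the distribution-equivalence of [1], with local additive noise models at $A$.

**Theorem 3.1.** *A target $\pi$ is attainable if and only if, for every chain $\mathcal C$, there is a probability distribution $\lambda_{\mathcal C}$ on $\Omega$ with*

$$\lambda_{\mathcal C}(C(G))\ge\pi(G)\qquad\text{for all }G\in\mathcal C.\tag{2}$$

*The statement remains true if each $\mathcal P_A(G)$ is restricted to continuous densities. When $A=\emptyset$, it also remains true if $\mathcal P_A(G)$ is enlarged to all distributions on $\mathbb R^d$ that are Markov and faithful to $G$.*

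*Proof.* Sufficiency is theorem 4.1 and necessity is theorem 5.1. ∎

To apply the theorem we need two graphical lemmas.

**Lemma 3.1.** *Two DAGs with the same signature have a common upper bound under $\preceq$.*

*Proof.* Let $\rho(v)$ be the set of roots of $G^\circ$ that are ancestors of $v$ in $G^\circ$. Two vertices are joined in $U(G^\circ)$ exactly when their sets $\rho$ meet. Hence $\rho(u)\subseteq\rho(v)$ if and only if the closed neighborhood of $u$ in $U(G^\circ)$ is contained in that of $v$.

Form $G^+$ by adding $u\to v$ whenever $\rho(u)\subsetneq\rho(v)$, or $\rho(u)=\rho(v)$ and $u$ precedes $v$ in a fixed topological order of $G$. The edges of this form include those of $G^\circ$. They contain no cycle, enter no root of $G^\circ$, and leave $\rho$ unchanged.

A cycle in $G^+$ would therefore use edges into $A$. Each stretch between two such edges runs from some $a\in A$ to a vertex $z$ with $a\in\rho(z)$, so it can be replaced by a directed path in $G^\circ$. This would give a cycle in $G$. So $G^+$ is a DAG and $G\preceq G^+$.

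The signature determines $G^+$ apart from the order within groups of vertices with equal $\rho$. That order affects neither the skeleton nor the immoralities of $(G^+)^\circ$. So $G^+$ and $H^+$ are equivalent whenever $G$ and $H$ have the same signature. ∎

**Lemma 3.2.** *Let $k=|A|$ and $m=d-k$. The largest number of equivalence classes in a chain is $L=1$ if $m=0$, and otherwise*

$$L=1+k(m-1)+\binom{m-1}{2}.$$

*Proof.* If $I(H^\circ)\subseteq I(G^\circ)$, the skeleton of $G^\circ$ is contained in that of $H^\circ$. If the skeletons agree, so do the immoralities, since a separating set in $H^\circ$ also separates in $G^\circ$. So inequivalent members of a chain have different numbers of edges.

The components of $G^\circ$ are those of $U(G^\circ)$, and a component contained in $A$ is a single vertex. A component with $k'$ vertices in $A$ and $m'\ge1$ others has between $k'+m'-1$ and $k'm'+\binom{m'}2$ edges. The difference is $k'(m'-1)+\binom{m'-1}2$, and these differences sum to at most $L-1$.

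For equality, fix $v\notin A$. Start with the edges from $A$ to $v$ and from $v$ to the other vertices outside $A$. Then add, one at a time, all edges from $A$ to those other vertices and all edges among them in a fixed order. The signature never changes. ∎

The following are now consequences of theorem 3.1.

**Corollary 3.1.** *A function of the DAG is consistently learnable if and only if it is a function of the signature.*

*Proof.* Condition (2) says that the function is constant on chains. Apply lemma 3.1. ∎

**Corollary 3.2.** *For the problem of finding the equivalence class, the largest attainable constant target is $1/L$. For $d\ge3$, the class is therefore consistently learnable if and only if $m\le1$. A list of $L$ classes containing the true one can be learned consistently, and a list of $L-1$ cannot. If the number of edges is known, the class can be learned consistently.*

*Proof.* Take a chain with $c$ classes and a random list of at most $j$ classes. Some class is covered with probability at most $j/c$, and a uniform choice covers each with probability $\min(1,j/c)$. A chain contains at most one class with a given number of edges. ∎

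**Corollary 3.3.** *Let $A=\emptyset$. An ordering compatible with some member of the true Markov equivalence class is consistently learnable if and only if $d\le3$.*

*Proof.* For $d\le3$, a chain with two classes consists of a collider-free path and the complete graph, and these share an ordering.

For $d\ge4$, let $G$ be $1\to2\to3\to4$. Let $H$ consist of $1\to2\to4$ and edges from $1,2,4$ into $3$. Other vertices are isolated. The only d-separation of $H$ among these four vertices is $1\perp4\mid2$, so $G\preceq H$.

Every DAG equivalent to $H$ contains $1\to3\leftarrow4$ and one of $2\to1$, $2\to4$. It therefore contains $2\to3$ and puts $3$ last of the four. No DAG equivalent to $G$ does so. ∎

These impossibility results apply to the setting of [1], where $A$ is not given. Suppose $P$ has a positive density on the cube and $X_v=g(X_S)+\epsilon$ with $\epsilon$ independent of $X_S$. The conditional support of $X_v$ is always $[0,1]$, so $g$ is constant. Members of $\mathcal P_\emptyset(G)$ thus admit no additive noise model in a wrong direction, and satisfy the weak additivity assumption. The output sought by kPC determines the Markov equivalence class, so its guaranteed limiting success probability is at most $1/(1+\binom{d-1}2)$, whatever tests are used.

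## 4 An optimal learning algorithm

We repeatedly use the following rule. Suppose $\Delta>0$ is computed from the data, $\Delta\to0$ in probability, and $T$ estimates $\theta\ge0$ with error $O_P(\Delta)$. Then checking whether $T>\sqrt\Delta$ decides whether $\theta>0$, correctly with probability tending to one. We call this *thresholding*. Additive noise supplies such a $\Delta$ for the regression error.

**Lemma 4.1.** *Let $P\in\mathcal P_A(G)$, $a\in A$ and $S\subseteq V\setminus\{a\}$. If $X_a-g(X_S)$ is $N(0,\sigma_a^2)$ and independent of $X_S$, then $g(X_S)=f_a(X_{\mathrm{Pa}_G(a)})$ almost surely.*

*Proof.* By conditions 1 and 2, the product of the conditional densities of the variables other than $a$ is bounded below by a strictly positive function $\ell$ that does not involve $x_a$. Let $W=V\setminus(S\cup\{a\})$. The density of $(X_a,X_S)$ is $p_S\,\varphi_{\sigma_a}(x_a-g)$. Dividing by the Gaussian factor gives

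$$\int\exp\!\Big(\frac{(f_a-g)(2x_a-f_a-g)}{2\sigma_a^2}\Big)\,\ell\;dx_W\le p_S(x_S)$$

for almost all $(x_a,x_S)$. Let $x_a\to+\infty$ and $x_a\to-\infty$. By Fatou's lemma, $f_a=g$ almost everywhere. ∎

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $|\mu(B)|$ over boxes $B$, that is, products of intervals.

**Lemma 4.2.** *From $n$ observations of $P\in\mathcal P_A(G)$ one can compute (i) the parents of every $a\in A$, correctly with probability tending to one, and (ii) a nonnegative measure $\hat P$ and a number $\Delta>0$ with $\Delta\to0$ in probability and $\|\hat P-P^\circ\|=O_P(\Delta)$. When $A=\emptyset$ this holds for every $P$.*

*Proof.* If $A=\emptyset$, take the empirical measure and $\Delta=n^{-1/2}$. Otherwise split the sample into three equal parts.

*Noise level.* Let $\hat\sigma_a$ be the maximum of $X_a$ on the first part, divided by $\sqrt{2\log n}$. The maximum of the noise is $\sigma_a\sqrt{2\log n}+o_P(1)$ and $f_a$ is bounded. Hence $\hat\sigma_a-\sigma_a=O_P((\log n)^{-1/2})$.

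*Regression.* For each $S\not\ni a$, regress $X_a$ on $X_S$ using the first part and the estimator of [7], truncated at $\pm\log n$. On the second part, compute the bounded Lipschitz distance between two measures: the empirical law of $(X_S,\text{residual})$, and the product of the empirical law of $X_S$ with $N(0,\hat\sigma_a^2)$.

This distance converges in probability. Its limit is zero exactly when $S$ satisfies the hypothesis of lemma 4.1 with $g=E[X_a\mid X_S]$, and $\mathrm{Pa}_G(a)$ is such a set. Let $\hat f_a$ be the fit with the smallest distance. By lemma 4.1, $\hat f_a\to f_a$ in $L^2(P)$, in probability.

Let $\hat R_a$ be the mean squared residual of this fit on the second part. Chebyshev's inequality, applied to each of the finitely many sets $S$, gives

$$\hat R_a=\sigma_a^2+\|\hat f_a-f_a\|^2_{L^2(P)}+O_P(n^{-1/2}\log^2n).$$

Define $\Delta^2=(\log n)^{-1/2}+\sum_a|\hat R_a-\hat\sigma_a^2|$. Then $\Delta\to0$ in probability and

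$$\|\hat f_a-f_a\|_{L^2(P)}+|\hat\sigma_a-\sigma_a|=O_P(\Delta).\tag{3}$$

*Parents.* Let $\nu=\prod_v\nu_v$, where $\nu_v$ is uniform on $[0,1]$ for $v\notin A$ and has density proportional to $e^{-x^4}$ for $v\in A$. Then $\nu$ is equivalent to $P$ and $d\nu/dP$ is bounded, so (3) also holds in $L^2(\nu)$. The number $\|f_a-\int f_a\,d\nu_u\|_{L^2(\nu)}$ is positive exactly when $u\in\mathrm{Pa}_G(a)$. Threshold its plug-in estimate.

*Reweighting.* We have $dP^\circ=w\,dP$ for the bounded function

$$w=\prod_{a\in A}\frac{\mathbf 1_{[0,1]}(x_a)}{\varphi_{\sigma_a}(x_a-f_a)}.$$

Let $\hat w$ be its plug-in estimate, capped at $1/\Delta$. With probability tending to one, $w\le1/\Delta$ and every $\hat\sigma_a$ is within a factor of two of $\sigma_a$. Where all $|\hat f_a-f_a|\le1$, the error $|\hat w-w|$ is then at most a constant times $\sum_a(|\hat f_a-f_a|+|\hat\sigma_a-\sigma_a|)$. The remaining set has $P$-measure $O_P(\Delta^2)$, and the error there is at most $1/\Delta$. So $\|\hat w-w\|_{L^1(P)}=O_P(\Delta)$.

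Let $\hat P$ be the empirical measure of the third part, weighted by $\hat w$. Boxes form a VC class, so the sampling error is $O_P(\Delta^{-1}n^{-1/2})$. This is $O_P(\Delta)$ because $\Delta\ge(\log n)^{-1/4}$. ∎

**Lemma 4.3.** *Given $\hat P$ and $\Delta$ as in lemma 4.2, the pairwise marginal independences of $P^\circ$ can be learned consistently. Moreover, each statement $u\perp v\mid S$ has a computable score that converges in probability, to zero if the statement holds in $P^\circ$ and to a positive number otherwise.*

*Proof.* For marginal independence, threshold $\sup|\hat P(E\cap F)-\hat P(E)\hat P(F)|$, taken over events $E=\{x_u\le s\}$ and $F=\{x_v\le t\}$.

For the scores, enumerate such pairs $(E_i,F_i)$ with $s,t$ rational. Take refining finite partitions $\mathcal B_0,\mathcal B_1,\dots$ of $\mathbb R^S$ into boxes, starting with the trivial partition and generating the Borel sets. With $0/0=0$, put

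$$D_j(Q)=\sum_{i\ge1}2^{-i}\sum_{B\in\mathcal B_j}\Big|Q(E_i\cap F_i\cap B)-\frac{Q(E_i\cap B)\,Q(F_i\cap B)}{Q(B)}\Big|.$$

By martingale convergence, $D_j(P^\circ)$ tends to $\sum_i2^{-i}E^\circ|\mathrm{Cov}(\mathbf 1_{E_i},\mathbf 1_{F_i}\mid X_S)|$. This limit vanishes exactly when the statement holds.

Each inner summand is 1-Lipschitz in each of its four masses. Hence $|D_j(\hat P)-D_j(P^\circ)|\le4|\mathcal B_j|\,\|\hat P-P^\circ\|$. Use $D_j(\hat P)$ with the largest $j\le n$ for which $|\mathcal B_j|\le1+\Delta^{-1/2}$. ∎

The scores come with no error bound, so the algorithm uses only their ranking.

> **Input:** data, and a distribution $\lambda_{\mathcal C}$ satisfying (2) for each chain $\mathcal C$
> **Output:** an answer in $\Omega$
>
> 1. Estimate the signature, using lemmas 4.2 and 4.3.
> 2. Score every statement $u\perp v\mid S$, using lemma 4.3.
> 3. Let $\mathcal C$ contain each DAG $H$ with the estimated signature for which every statement in $I(H^\circ)$ scores strictly lower than every statement outside it.
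> 4. Draw the answer from $\lambda_{\mathcal C}$, or arbitrarily if $\mathcal C$ is empty.
>
> **Algorithm 1:** Chain learner

**Theorem 4.1.** *If (2) holds for every chain, algorithm 1 attains $\pi$. When $A=\emptyset$, it does so for all Markov and faithful distributions on $\mathbb R^d$.*

*Proof.* The sets $I(H^\circ)$, $H\in\mathcal C$, are initial segments of one ranking, so $\mathcal C$ is a chain. By lemmas 4.2 and 4.3 and faithfulness, $\mathcal C$ contains the true DAG with probability tending to one. ∎

Step 3 enumerates DAGs. When $A=\emptyset$ and the number $e$ of edges is known, PC can be used instead. Accept the statements with score at most $\tau$, and take the smallest $\tau\ge0$ at which PC leaves at most $e$ edges. Once the scores separate true from false statements, this $\tau$ accepts only true ones. The skeleton and the recorded separating sets are then correct.

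## 5 Optimality of the algorithm

We first show that, near the uniform distribution, a DAG can imitate any other DAG with the same marginal graph. We then use this to force a learner to satisfy all members of a chain at once.

We work on the torus $(\mathbb R/\mathbb Z)^V$. Let $\mathcal T(K)$ be the set of strictly positive trigonometric polynomial densities Markov to a DAG $K$. Let $\deg b$ be the largest absolute frequency of $b$ in any coordinate. For $0<q\le1$ and a positive integer $N$, define

$$\|f\|_q=\sum_{\xi\in\mathbb Z^V}|\hat f(\xi)|^q,\qquad (b*_Nr)(x)=b(x)\,r(Nx).$$

The functional $\|\cdot\|_q$ is subadditive and submultiplicative, and satisfies $\sup|f|^q\le\|f\|_q$. It defines a complete metric on the continuous functions for which it is finite. It does not increase when a coordinate is integrated out or replaced by an integer multiple of a coordinate.

**Lemma 5.1.** *If $b,r\in\mathcal T(K)$ and $N>4\deg b$, then $b*_Nr\in\mathcal T(K)$. If $r$ is faithful to $K$, so is $b*_Nr$.*

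*Proof.* A frequency $\xi+N\xi'$ with all $|\xi_v|<N/2$ determines $\xi$ and $\xi'$. It follows that $(b*_Nr)_S=b_S*_Nr_S$ for all $S$. So the product is a density and inherits every identity (1) shared by $b$ and $r$.

Conversely, suppose the product satisfies an identity (1). Write its two sides as $B,B'$ for $b$ and $R,R'$ for $r$, so that $B(x)R(Nx)=B'(x)R'(Nx)$. The degrees of $B$ and $B'$ are below $N/2$, so $B(x)R(y)=B'(x)R'(y)$ for all $x,y$. Integrating over $x$ and using $\int B=\int b_S^2=\int B'$ gives $R=R'$. ∎

**Lemma 5.2.** *For all $q$ and $\varepsilon>0$, some $r\in\mathcal T(K)$ with $\|r-1\|_q<\varepsilon$ is faithful to $K$.*

*Proof.* Take a positive faithful binary distribution [6], and spread the two values of each variable uniformly over the two halves of the circle. Replace each conditional density by a Fejér mean $1+h_v$, which is again a positive conditional density. These means converge boundedly in $L^1$, so their product is faithful at sufficiently high order.

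Now let $r_\theta=\prod_v(1+\theta h_v)$ for $0\le\theta\le1$. Each identity (1) is polynomial in $\theta$, so $r_\theta$ is faithful for all but finitely many $\theta$. Take $\theta$ small. ∎

**Lemma 5.3.** *Let $U(K)=U(K')$, $0<q\le1$, $0<\varepsilon\le1/2$ and $q'=q/d^2$. There is $\eta>0$ such that every $r\in\mathcal T(K')$ with $\|r-1\|_{q'}<\eta$ is a weak limit of densities $r_J\in\mathcal T(K)$ with $\|r_J-1\|_q<\varepsilon$.*

The number $\eta$ does not depend on the degree of $r$, which will let us iterate the lemma along a chain.

*Proof.* Constants $c_1,c_2$ below depend only on $d$.

*Expansion.* Define functions $\psi_S(x_S)$ recursively by

$$r_S=\sum_{\Pi}\prod_{B\in\Pi}\psi_B,\tag{4}$$

where $\Pi$ ranges over the partitions of $S$. Then $\psi_{\{w\}}=r_w$, and $\int\psi_S\prod_{w\in S}g_w(x_w)\,dx_S$ is the joint cumulant of the variables $g_w(X_w)$.

A joint cumulant vanishes if its arguments split into two independent groups. So for $|S|\ge2$, $\psi_S$ has mean zero in each coordinate, and $\psi_S=0$ unless $S$ is connected in $U(K')=U(K)$. Also, $\psi_S$ is a polynomial in the margins of $r$ that vanishes at $r=1$. For $|S|\ge2$ we can therefore write

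$$\psi_S=\sum_{t:\,S_t=S}\kappa_t\prod_{w\in S}e_{t,w}(x_w).$$

Here $t$ ranges over finitely many terms, each $S_t$ is connected, $\kappa_t>0$, and each $e_{t,w}$ is plus or minus a sine or cosine of nonzero frequency. For $\eta\le1$ we have $\sum_t\kappa_t^{q'}\le c_1\eta$. Take $\eta$ small enough that this is at most one.

*Construction.* For each $t$, choose a spanning tree of $S_t$ in $U(K)$. For each tree edge, choose a collider-free path in $K$ between its ends. Give every vertex on this path a fresh auxiliary coordinate in $\mathbb R/\mathbb Z$, used only for this term and this tree edge.

Let $s_t\le(d-1)^2$ be the total number of steps on the paths of $t$. Put

$$\delta_t=\kappa_t^{1/(s_t+|S_t|)},\qquad\chi(y)=\sqrt2\cos2\pi y.$$

For $w\in S_t$, let $Z_{t,w}$ be the product of $\chi(y)$ over the coordinates $y$ of $w$ that are ends of paths of $t$. Let $R(x,y)$ be the product of the following factors:

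- for each step on a path of $t$, joining coordinates $y$ and $y'$, the factor $1+\delta_t\chi(y)\chi(y')$;
- for each vertex $w$, the factor $r_w(x_w)+\sum_{t:\,w\in S_t}\delta_tZ_{t,w}\,e_{t,w}(x_w)$.

Since $s_t+|S_t|\le d^2$, we have $\delta_t^q\le\kappa_t^{q'}$. Also $\|r_w-1\|_q\le\|r-1\|_{q'}$. Writing the factors as $1+h_j$, we get $\sum_j\|h_j\|_q\le c_2\eta$. For small $\eta$, every factor is therefore positive and $\|R-1\|_q\le e^{c_2\eta}-1<\varepsilon$.

Let $R^{(w)}$ be the vertex factor of $w$ times the factors of all steps directed into $w$. It involves only coordinates of $w$ and its parents in $K$. Each auxiliary coordinate is the head of at most one step, because the paths have no colliders. Integrating first over $x_w$ and then over the auxiliary coordinates of $w$ therefore gives 1. So $R=\prod_wR^{(w)}$ is a Bayesian network on $K$.

*Its margin is $r$.* The step factors define a law for $y$ under which different paths are independent. Recall that $\int\chi=0$ and $\int\chi^2=1$. On a path of $t$ with $s$ steps and ends $y,y'$, it follows that

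$$E\chi(y)=E\chi(y')=0,\qquad E\chi(y)\chi(y')=\delta_t^s.$$

Hence $E\prod_{w\in T}Z_{t,w}=\delta_t^{s_t}$ when $T=S_t$. The expectation is zero when $\emptyset\ne T\subsetneq S_t$, since some tree edge then has exactly one end in $T$.

Expand the product of the vertex factors and integrate over $y$. Only collections of terms with disjoint sets $S_t$ survive. Each chosen term contributes $\kappa_t\prod_we_{t,w}$, and each remaining vertex contributes $r_w$. By (4), $\int R\,dy=r$.

*Removing the auxiliary coordinates.* Let $r_J$ be $R$ with the $i$th auxiliary coordinate of each $w$ replaced by $J^ix_w$, for a large integer $J$. A frequency $\xi_0+\xi_1J+\xi_2J^2+\cdots$ with bounded coefficients then vanishes only if every $\xi_i$ does. So each $R^{(w)}$ still integrates to one over $x_w$, and $r_J\in\mathcal T(K)$.

For the same reason, each fixed Fourier coefficient of $r_J$ eventually equals that of $\int R\,dy=r$. Thus $r_J\to r$ weakly. Finally, $\|r_J-1\|_q\le\|R-1\|_q<\varepsilon$. ∎

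Now fix a chain $G_1\preceq\dots\preceq G_l$ and put $K_i=G_i^\circ$. Fix a learner that attains $\pi$ on continuous densities. The parents of $A$ are the same throughout the chain, so we may also fix $f_a=\sum_{u\in\mathrm{Pa}(a)}\sin x_u$.

For a continuous positive density $r$ on the torus, let $\tilde r$ be its copula density, extended periodically. This is the density obtained by transforming each coordinate by its distribution function. It is continuous and positive, and has the same conditional independences as $r$. If $r$ is Markov to some $K_i$, let $P_r$ have density

$$\tilde r(x)\prod_{v\notin A}\mathbf 1_{[0,1]}(x_v)\prod_{a\in A}\varphi_1(x_a-f_a).\tag{5}$$

The vertices of $A$ are uniform roots under $\tilde r$. So $P_r$ factorizes according to $G_i$, and $P_r^\circ$ has density $\tilde r$. If $r$ is faithful to $K_i$, then $P_r\in\mathcal P_A(G_i)$. Let $M_n(r)$ be the law of the learner's output on $n$ observations from $P_r$.

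**Lemma 5.4.** *If such densities $r_j$ converge weakly to $r$, and all lie between two fixed positive constants, then $M_n(r_j)\to M_n(r)$ for each $n$.*

*Proof.* The marginal distribution functions converge uniformly, so the copulas converge weakly. The copula densities are uniformly bounded, so they converge weak-$*$ in $L^\infty$. So do their $n$-fold tensor powers, since sums of product functions are dense in $L^1$. By (5), each output probability is the integral of $\tilde r^{\otimes n}$ against a fixed integrable function. ∎

**Definition 5.1.** An open set $\Lambda$ of distributions on $\Omega$ is *unavoidable at level $i$* if the following holds. For all $b\in\mathcal T(K_i)$, $N>4\deg b$, $0<q\le1$, $0<\varepsilon\le1/2$ and $n_0$, there are $r\in\mathcal T(K_i)$ and $n\ge n_0$ with

$$\|r-1\|_q<\varepsilon\qquad\text{and}\qquad M_n(b*_Nr)\in\Lambda.$$

Fix $\tau>0$ and let $\Lambda_i=\{\lambda:\lambda(C(G_i))>\pi(G_i)-\tau\}$.

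**Lemma 5.5.** *(i) If $\Lambda$ is unavoidable at level $i+1$, it is unavoidable at level $i$. (ii) If $\Lambda$ is unavoidable at level $i$, so is $\Lambda\cap\Lambda_i$.*

*Proof.* Fix $b\in\mathcal T(K_i)$ and $N,q,\varepsilon,n_0$.

(i) Take $q'$ and $\eta$ from lemma 5.3 with $K=K_i$ and $K'=K_{i+1}$. Since $b\in\mathcal T(K_{i+1})$, there are $r\in\mathcal T(K_{i+1})$ and $n\ge n_0$ with $\|r-1\|_{q'}<\eta$ and $M_n(b*_Nr)\in\Lambda$. Let $r_J\in\mathcal T(K_i)$ be the approximations from lemma 5.3. They lie between $1/2$ and $3/2$, and $b*_Nr_J\to b*_Nr$ weakly. By lemma 5.4, $M_n(b*_Nr_J)\in\Lambda$ for large $J$.

(ii) Let $\mathcal E$ be the closure of $\mathcal T(K_i)$ under $\|\cdot\|_q$. Let $\mathcal O$ be the set of $r\in\mathcal E$ for which $\|r-1\|_q<\varepsilon$ and $b*_Nr$ is faithful to $K_i$. For such $r$, the density $b*_Nr$ is continuous and positive. It is Markov to $K_i$, because (1) passes to uniform limits. Failure of (1) is an open condition, so $\mathcal O$ is open in $\mathcal E$. It is nonempty by lemmas 5.1 and 5.2. Consider

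$$\mathcal W_j=\{r\in\mathcal O:\ M_n(b*_Nr)\in\Lambda\text{ for some }n\ge j\}.$$

This set is open by lemma 5.4. To see that it is dense in $\mathcal O$, take $r\in\mathcal O\cap\mathcal T(K_i)$ and a large integer $N'$. Apply unavoidability to the base $b*_Nr$ and the integer $NN'$. This gives $h\in\mathcal T(K_i)$, with $\|h-1\|_q$ as small as we like, and $n\ge j$ such that

$$M_n\big(b*_N(r*_{N'}h)\big)=M_n\big((b*_Nr)*_{NN'}h\big)\in\Lambda.$$

Since $\|r*_{N'}h-r\|_q\le\|r\|_q\|h-1\|_q$, density follows.

By Baire's theorem, some $r_\infty\in\mathcal O$ lies in every $\mathcal W_j$. Thus $M_n(b*_Nr_\infty)\in\Lambda$ for infinitely many $n$. The corresponding distribution belongs to $\mathcal P_A(G_i)$ and has a continuous density, so $M_n(b*_Nr_\infty)\in\Lambda_i$ for all large $n$. Choose $n\ge n_0$ for which both hold. By lemma 5.4, both persist when $r_\infty$ is replaced by a sufficiently close member of $\mathcal O\cap\mathcal T(K_i)$. ∎

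**Theorem 5.1.** *If a learner attains $\pi$ on all members of the classes $\mathcal P_A(G)$ with continuous densities, then (2) holds for every chain.*

*Proof.* The set of all distributions on $\Omega$ is unavoidable at level $l$, taking $r=1$. Apply parts (ii) and (i) of lemma 5.5 alternately. Then $\Lambda_1\cap\dots\cap\Lambda_l$ is unavoidable at level 1, and in particular nonempty. Let $\tau\to0$ and use compactness of the simplex. ∎

When $A=V$, corollary 3.2 says that the whole DAG is consistently learnable for arbitrary bounded measurable mechanisms. Boundedness cannot be weakened to square integrability.

**Theorem 5.2.** *No learner is consistent for the DAG over all additive Gaussian noise models on four variables with square integrable mechanisms, even if the causal order is known.*

*Proof.* Let $X,Z,W,\epsilon,\epsilon'$ be independent standard normal variables. Let $Q_{g,\delta}$ be the law of $(X,Z,M,Y)$, where

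$$M=\sin X+g(Z)+\delta W+\epsilon,\qquad Y=\sin M+g(Z)+\delta W+\epsilon'.$$

Here $g$ ranges over an open ball in $L^2(N(0,1))$ containing no affine function. For $\delta=0$ this is an additive noise model without the edge $X\to Y$. For $\delta>0$, put $\beta=\delta^2/(1+\delta^2)$. Gaussian regression gives

$$Y=\sin M+\beta M-\beta\sin X+(1-\beta)g(Z)+\epsilon'',$$

with $\epsilon''$ Gaussian and independent of $(X,Z,M)$. This is an additive noise model with that edge.

Suppose a consistent learner exists. Let $\mathcal W_j$ be the set of $g$ for which, under $Q_{g,0}$ and for some $n\ge j$, it reports the edge with probability above $1/2$. Given the sampled values $z_1,\dots,z_n$, this probability is a continuous function of the shifts $g(z_1),\dots,g(z_n)$. So $\mathcal W_j$ is open.

Let $\Phi$ be the normal distribution function and $\omega_J(z)=\Phi^{-1}(J\Phi(z)\bmod1)$. Then $\omega_J$ has norm one, and $(Z,\omega_J(Z))$ converges in law to $(Z,W)$ with the law of $Z$ fixed. Such convergence extends to bounded functions that are measurable in the $z_i$ and continuous in the shifts. So at each $n$, output probabilities under $Q_{g+\delta\omega_J,0}$ tend to those under $Q_{g,\delta}$.

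Choosing $\delta$ small, then $n$ large, then $J$ large shows that $\mathcal W_j$ is dense. By Baire's theorem some $g$ lies in every $\mathcal W_j$, and the learner is inconsistent at $Q_{g,0}$. ∎

## 6 Related research

[3] shows that faithfulness does not give uniform consistency, even in parametric models where pointwise consistency holds. [8] argues that pointwise consistency is too easily met to be a useful standard. Theorem 3.1 shows that, without further assumptions on the distribution, it can be met only in limited ways. Quantitative smoothness changes this. If a density on the cube is known to be Lipschitz, a histogram has a known rate and (1) can be decided by thresholding.

The closest impossibility results concern a single conditional independence. [9] shows that no uniformly valid test has power, by hiding information in the fine digits of the conditioning variable. That idea underlies the auxiliary coordinates in lemma 5.3. A universally consistent test was proposed in [10], but [11] reported a gap in its proof. [12] shows that conditional independence is not in general consistently testable from finite precision measurements. We claim no priority for impossibility in the case of one hypothesis. Our contribution is the exact solution of all learning problems on DAGs, including optimal success probabilities and the effect of additive noise.

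Several tools are borrowed. Category arguments for consistent testing appear in [13]. Chains of nested DAG models are used in [14] to force a consistent learner to change its answer repeatedly. Classes of DAGs with the same marginal independences are studied in [15], and lemma 3.1 with $A=\emptyset$ is essentially known from that work. Parametrizing marginal independence models by connected sets follows [16]. Lemma 5.1 is a Riesz product version of the direct product construction in [17].

Consistent scores like those of lemma 4.3 are known [18, 19]. The local permutation tests used by kPC are analyzed under smoothness assumptions in [20]. For additive noise, [21, 22] prove consistency for the direction between two variables, and [23] treats additive mechanisms under regularity conditions. Lemma 4.2 decides which edges are present without smoothness, by reading the noise level from the tails and using it to bound the regression error.

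## 7 Conclusion

For faithful DAG models without hidden variables, we reduced learnability in the large sample limit to a finite condition on chains of graphs. Without further assumptions, the learnable features are the functions of the marginal independences. The equivalence class can be narrowed to a list of $1+\binom{d-1}2$ candidates and, in the worst case, no further. In the weakly additive models of definition 3.1 with $d\ge3$, full consistency returns exactly when at most one variable is nonadditive.

These are results about limits. The noise level estimate converges only logarithmically, and algorithm 1 is not meant for practical sample sizes. The corresponding characterization for additive noise of unknown, non-Gaussian law remains open.
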